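# An Occam's razor for fully expressive quantum neural networks with small random angles

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep neural networks (DNNs) can fit any Boolean function, yet on random parameters they prefer simple ones. Earlier work suggested that quantum neural networks (QNNs) must trade one property for the other. Here we prove that this trade-off depends on how the angles are drawn.

Take any circuit of Pauli rotations on any encoding of $n$-bit inputs, with independent centred Gaussian angles whose variances sum to a small multiple of $1/n$. We prove a coding theorem: up to a small shift in the margin and exponentially small corrections, the negative log-probability of computing a function with a given margin equals the least weight-decay penalty needed to compute it. We deduce that a brickwork QNN with basis encoding and suitably tapered variances has an Occam's razor at every depth and width. Any function with an $s$-gate bounded-error nearest-neighbour circuit that fits inside it has probability at least $e^{-O(ns^4)}$, and its posterior learns that function from polynomially many examples under any input distribution. This QNN is fully expressive when deep enough.

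We then show what removes the bias. For $L$ layers on $O(n)$ qubits with a common variance $\sigma^2$, put $t=L\sigma^2$. From $t$ of order $n$ up to exponentially large $t$, every function has probability $e^{-\Omega(t)}$ under basis encoding, and most parities do under any encoding. For uniform angles and basis encoding this exponent is tight up to a logarithm. Our results concern priors and sample complexity, not training time.

## I. Introduction

Classical DNNs generalise even when they have enough parameters to memorise arbitrary labels. One explanation starts from the probability $P(f)$ that random parameters produce the function $f$. On Boolean data this prior is strongly weighted towards simple functions, so a network sampled among those that fit the data tends to be a simple one [3,4]. Full expressivity and a simplicity bias together make the DNN a general-purpose learner.

Quantum machine learning has sought a similar model among parameterised quantum circuits. A QNN on $q$ qubits encodes $x\in\{0,1\}^n$ as a state $|\psi_x\rangle$ and outputs
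$$
y_x(\theta)=\langle\psi_x|U(\theta)^\dagger Z\,U(\theta)|\psi_x\rangle,\qquad
U(\theta)=W_Me^{-i\theta_MP_M}\cdots W_1e^{-i\theta_1P_1}. \tag{1}
$$
The $P_a$ are Pauli strings, the $W_a$ are fixed unitaries, and $Z$ acts on the first qubit. The predicted label is the sign of $y_x$. Generalisation bounds that count trainable gates [7] become vacuous once the circuit can fit random labels [8].

QNNs are closely related to kernel methods [5,6]. Mingard et al. [1] mapped them exactly onto a tensor product perceptron (TPP) and used the mapping to compare encodings. Amplitude encoding had a simplicity bias but was inexpressive. The fully expressive encodings had little useful bias, and basis encoding had none. They and Pointing [2] proposed a trade-off between expressivity and inductive bias. They regarded having both as a minimal requirement for QNNs to rival DNNs.

Here we show that an ordinary brickwork circuit with basis encoding meets that requirement when its angles are small Gaussians. The main tool is a two-sided formula for the prior of any such circuit, for functions computed with a margin. We then determine how the bias is lost as the angles grow. The loss is governed by the accumulated variance $t=L\sigma^2$, however many parameters carry it. For uniform angles $t$ is the depth, and we prove the proposed trade-off for brickwork circuits in that case.

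## II. Mapping the QNN prior onto a weight norm

We take labels in $\{\pm1\}$. We say that $\theta$ *computes $f$ with margin $\gamma$* if $f(x)y_x(\theta)>\gamma$ for every $x$. A constant margin lets each label be read from a constant number of measurements. Let $P_\gamma(f)$ be the probability of this event, and call
$$K_\gamma(f)=-\ln P_\gamma(f)$$
the *cost* of $f$. The usual prior is $P=P_0$, and its cost $K=K_0$ is at most $K_\gamma$. Throughout, $n\ge3$, and $c,C$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

Draw the angles independently, with $\theta_a\sim\mathcal N(0,\sigma_a^2)$. The least weight-decay penalty that computes $f$ is
$$
R_\gamma(f)=\inf\Big\{\sum_a\frac{\theta_a^2}{2\sigma_a^2}:\ \theta\text{ computes }f\text{ with margin }\gamma\Big\}.
$$

**Theorem 1 (Coding theorem).** *Consider any QNN of the form (1), with any encoding. Let $0<\varepsilon\le\gamma<1$, and suppose that $\sum_a\sigma_a^2\le\varepsilon^2/(36n)$. Then every Boolean function $f$ satisfies*
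$$
(1-2^{-n})\,R_{\gamma-\varepsilon}(f)\ \le\ K_\gamma(f)\ \le\ R_{\gamma+\varepsilon}(f)+2^{2-n}.
$$

Neither the number of gates nor the number of qubits appears in these bounds. The left inequality is the more delicate one. A typical draw of $M$ angles has penalty about $M/2$, which may be arbitrarily large. The theorem says that all this randomness gives no help in computing $f$, beyond $\varepsilon$ of margin. The proof is in Appendix B.

## III. Inductive bias of fully expressive QNNs

From now on we use a brickwork ansatz on a line of $q>n$ qubits.

- Bond $j$ joins qubits $j$ and $j+1$.
- A *brick* applies rotations about the 15 non-identity Pauli operators of a bond, in a fixed order.
- A *sweep* applies a brick to every odd bond and then to every even bond.
- A *layer* is a sweep followed by the same rotations in reverse order.

Every rotation has its own angle, so a layer has $g=30(q-1)$ angles. There are $L$ layers. Basis encoding means $|\psi_x\rangle=|0\rangle|x\rangle|0\cdots0\rangle$.

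Let $s_\gamma(f)$ be the least number of rotations of this kind, in any order and with any angles, that computes $f$ with margin $\gamma$ from basis encoding. Up to a phase, every two-qubit gate is a product of 15 Pauli rotations. So $s_\gamma$ is, within a constant factor, the nearest-neighbour quantum circuit complexity of $f$ on $q$ qubits.

A transposition of two basis states of $n+1$ qubits takes $O(n^2)$ two-qubit gates [24], and hence $O(n^3)$ on a line. The ansatz is therefore fully expressive once $L\ge Cn^32^n$.

As in [2–4], we model training by posterior sampling. An input counts as an error if $f(x)y_x\le0$. Given $m$ examples labelled by $f$, the posterior multiplies the prior by $\exp(-\beta\cdot\text{number of training errors})$ and normalises, where $1\le\beta\le\infty$. The case $\beta=\infty$ samples a random QNN with zero training error.

**Theorem 2 (Occam's razor at every depth and width).** *Use basis encoding, and draw each angle on bond $j$ independently from $\mathcal N\big(0,\,10^{-6}/(nLj^2)\big)$.*

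*(a) If $s=s_{3/4}(f)\le L$, then $K(f)\le K_{1/2}(f)\le Cns^4+1$.*

*(b) Every $f$ satisfies $s_{1/4}(f)\le60\,(K_{1/2}(f)+1)^2$.*

*(c) Let $f$ be as in (a). For every input distribution, a posterior sample given $m$ independent examples has expected test error at most $C(ns^4+1)/m$.*

Up to the change of margin, the cost of a function is thus polynomially equivalent to its quantum circuit complexity. The prior does not depend on the target or on $s$. When $q$ and $L$ are large enough, this one QNN learns every function with a polynomial-size classical or bounded-error quantum circuit from polynomially many examples. Making it wider or deeper, including to the point of full expressivity, does not weaken the bound.

## IV. Inductive bias of QNNs with larger angles

We now give all angles the same distribution. This is either $\mathcal N(0,\sigma^2)$ with $\sigma\le1$, or uniform on $[-\pi,\pi]$, in which case we set $\sigma=1$. Define
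$$
t=L\sigma^2,\qquad \tau=\min\{nt/q,\ 2^{cn}\}.
$$
For $q=O(n)$, the quantity $\tau$ is proportional to $t$ until $t$ is exponentially large.

### A. The prior under basis encoding

**Theorem 3 (Cost of a function).** *Use basis encoding and let $t\ge1$. The following hold for every $f$.*

*(a) If $n\ge C$ and $t\ge Cq$, then $K(f)\ge c\tau$.*

*(b) $s_{1/4}(f)\le\big(qt\,(1+K_{1/2}(f))\big)^C$.*

*(c) Suppose $s=s_{3/4}(f)\le L$. For uniform angles, $K_{1/2}(f)\le C(L+qs)\ln(qL)$. For Gaussian angles and any $\alpha>0$,*
$$K_{1/2}(f)\le Cnqs^2+q^{C_\alpha}\,t^{1+\alpha},$$
*where $C_\alpha$ depends only on $\alpha$.*

For $1\le t\le2^{cn}$, these bounds determine the cost of any function that fits in the circuit. Up to polynomials, factors of $q$ and the change of margin, it is $t$ plus the circuit complexity.

With uniform angles, $q=O(n)$ and $Cq\le L\le2^{cn}$, the estimate is much tighter. Every function with $s_{3/4}(f)\le L/q$ has a cost between $cL$ and $CL\ln L$. This includes the constant functions.

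### B. Test error under basis encoding

A small prior probability does not by itself imply poor generalisation, because good approximations to $f$ could still be likely. Here they are not.

**Theorem 4 (No learning from few examples).** *Fix $\eta>0$, and let $c,C$ depend on $\eta$, including in $\tau$. Use basis encoding, with $n\ge C$ and $t\ge Cq$. Take any target and any training set of size $m$. Suppose that either*

*(i) $\beta<\infty$ and $m\le c\tau/\beta$, or*

*(ii) $\beta=\infty$, the angles are uniform, and $m\le c\tau/q^5$.*

*Then, with posterior probability at least $1-e^{-c\tau}$, the error on uniform inputs is within $\eta$ of $1/2$.*

For example, take uniform angles, a fixed finite $\beta$, $q=O(n)$ and $Cq\le L\le2^{cn}$. Learning a constant function then needs $\Omega(L)$ examples. By Theorem 3(c) and Lemma B.2, $O(L\ln L)$ examples suffice.

### C. Other encodings

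An encoding can be tailored to a few targets, but it cannot remove the cost $\tau$ from all simple functions. The $2^n$ parities $x\mapsto(-1)^{b\cdot x}$ each have a circuit of $O(n)$ gates.

**Theorem 5 (Arbitrary encodings).** *Let $n\ge C$ and $t\ge Cq$. For every encoding on $q>n$ qubits, all but at most $2^{n/2}$ of the parities satisfy $K(f)\ge c\tau$.*

No margin is assumed here, and the encoded states may be arbitrarily close to one another. Theorems 3–5 are proved in Appendices C–E.

## V. Comparing QNNs, perceptrons and DNNs

**The perceptron mapping does not determine the inductive bias.** Under basis encoding, a TPP with independent symmetric weights is uniform over Boolean functions and predicts unseen labels at chance. The QNN of Theorem 2 maps onto the same TPP, but induces a highly correlated distribution on its weights. The absence of bias reported in [1,2] is a property of the parameter distributions used there.

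**With uniform angles, the trade-off holds.** Let $T$ be the number of functions the brickwork QNN can express. Its outputs are polynomials of degree $2gL$ in the $2gL$ variables $\cos\theta_a,\sin\theta_a$. Warren's bound on sign patterns [28] then gives $\ln T\le CnqL$. For uniform angles and basis encoding, with $n\ge C$ and $L\ge Cq$, Theorem 3(a) yields
$$
\max_fP(f)\le\exp\big(-c\min\{q^{-2}\ln T,\ 2^{cn}\}\big).
$$
Such a circuit cannot be very expressive while giving appreciable probability to any function.

**Scaling the angles separates expressivity from bias.** Variances of order $1/L$ were proposed in [9] to avoid barren plateaus. By Theorem 3, this scaling also preserves an Occam's razor as the depth grows without bound.

**What is not shown.** We give no efficient way to sample the posterior, and we do not analyse gradient descent. Our bounds on the circuit complexity of likely functions need a margin. They do not cover functions computed only by the signs of very small outputs. Finally, most draws from the prior of Theorem 2 give a constant function. Its ranking of the other functions governs the posterior, but would be hard to see by sampling the prior.

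## VI. Conclusions

A QNN can combine full expressivity with a bias towards every function of small circuit complexity. A standard ansatz and basis encoding suffice, provided the angles have a small total variance. As the variance accumulates, every function acquires a cost that grows essentially linearly with it, and generalisation is delayed accordingly. For small-angle QNNs, the main open question is whether a practical training algorithm can exploit this bias.

## Appendix A: A brief review of related work

Jerbi et al. [11] separate explicit and data re-uploading models from kernel methods, using a model designed for a parity task. Caro et al. [7] bound generalisation by the number of trainable gates, with a refinement for gates that change little. Rodriguez-Grasa et al. [12] prove norm-based PAC-Bayes bounds for layered channels, which retain a dependence on depth. These works do not estimate the prior over functions from both sides.

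For classical networks, Buzaglo et al. [16] lower-bound the prior probability of narrow teachers. Musat [15] relates weight norm to Kolmogorov complexity in looped networks of fixed precision. Nielsen et al. [14] relate the length of a quantum control path to gate complexity, and our passage from penalties to gate counts follows their idea.

Theorem 1 resembles a small-noise large deviation principle. Such principles fix the system and send the noise to zero, whereas ours holds for all $2^{2^n}$ functions at total variance of order $1/n$. Its upper bound is a perturbation argument of the kind used in [13]. Its lower bound uses causal drifts, as in [17], built with Talagrand's coupling [18]. The martingale estimate is due to Pinelis [19].

Our negative results use the constant spectral gap of Baer and Haah [10], which strengthens [20]. Transferring gaps to non-Haar gates is studied in [21], and deriving tail bounds from designs goes back to Low [22]. Appendix E uses a regularised form of Forster's rescaling [23].

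## Appendix B: Proof of the coding theorem and its consequences

We repeatedly use two elementary facts. Changing the angles by a total of $\delta$ changes $U$ by at most $\delta$ in operator norm. Changing a state by $\delta$ changes its output by at most $2\delta$.

**Lemma B.1 (Stability under causal shifts).** *Let $\xi_a\sim\mathcal N(0,\sigma_a^2)$ be independent, and put $v=\sum_a\sigma_a^2$. Let each $u_a$ be any measurable function of $\xi_1,\dots,\xi_a$. For $0<\varepsilon\le1$,*
$$
\Pr\Big[\max_x|y_x(\xi+u)-y_x(u)|>\varepsilon\Big]\le2^{n+2}e^{-\varepsilon^2/(18v)}.
$$

*Proof.* Let $U_a$ denote the first $a$ steps of the circuit, and put $V_a=U_a(u)^\dagger U_a(\xi+u)$. Both $W_a$ and $u_a$ cancel, giving
$$
V_a=(\cos\xi_a-i\sin\xi_a\,Q_a)V_{a-1},\qquad Q_a=U_{a-1}(u)^\dagger P_aU_{a-1}(u).
$$
Fix $x$ and set $e_a=-iQ_aV_{a-1}\psi_x$. This is a unit vector determined by $\xi_1,\dots,\xi_{a-1}$. Telescoping gives
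$$
\|(V_M-I)\psi_x\|\le\|X_M\|+\tfrac12\|\xi\|^2,\qquad X_k=\sum_{a\le k}\sin\xi_a\;e_a .
$$
The function $z\mapsto\cosh\sqrt z$ is convex. Hence any two vectors satisfy
$$
\cosh\|X+d\|+\cosh\|X-d\|\le2\cosh\|X\|\cosh\|d\|,
$$
because the left side is largest when $d$ is a real multiple of $X$. By the symmetry of $\xi_a$ and induction,
$$\mathbb E\cosh(\lambda\|X_M\|)\le\prod_a\mathbb E\cosh(\lambda\xi_a)=e^{\lambda^2v/2}.$$
Taking $\lambda=r/v$ gives $\Pr[\|X_M\|\ge r]\le2e^{-r^2/(2v)}$. The same argument gives the same bound for $\|\xi\|$.

Put $r=\varepsilon/3$ and take a union bound over these $2^n+1$ events. Outside them, every state moves by at most $r+r^2/2\le\varepsilon/2$. ∎

**Proof of Theorem 1.** Under the hypothesis, the probability in Lemma B.1 is at most $2^{n+2}e^{-2n}\le2^{-n}$. Write $R(u)=\sum_au_a^2/(2\sigma_a^2)$.

*Upper bound.* Let a fixed vector $u$ compute $f$ with margin $\gamma+\varepsilon$. Let $\mathcal B$ be the set of $\xi$ for which both $u+\xi$ and $u-\xi$ compute $f$ with margin $\gamma$. It is symmetric, and has probability at least $1-2^{1-n}$. Shifting the Gaussian density gives
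$$
P_\gamma(f)\ge\Pr[\theta\in u+\mathcal B]
=e^{-R(u)}\,\mathbb E\Big[\mathbf 1_{\mathcal B}(\xi)\cosh\sum_a\frac{u_a\xi_a}{\sigma_a^2}\Big]
\ge(1-2^{1-n})\,e^{-R(u)}.
$$
Take logarithms and the infimum over $u$.

*Lower bound.* We may assume $P_\gamma(f)>0$. Let $\nu$ be the prior conditioned on computing $f$ with margin $\gamma$. Its relative entropy from the prior is $K_\gamma(f)$.

Talagrand's inequality [18] states that the increasing map $F$ carrying $\mathcal N(0,\sigma^2)$ to a law $\mu$ satisfies
$$\mathbb E(F(\xi)-\xi)^2\le2\sigma^2D\big(\mu\,\|\,\mathcal N(0,\sigma^2)\big).$$
Build $\theta\sim\nu$ one coordinate at a time. To obtain $\theta_a$, apply to $\xi_a$ the increasing map onto the conditional law of $\theta_a$ given the earlier coordinates. Then $u_a=\theta_a-\xi_a$ depends only on $\xi_1,\dots,\xi_a$. The chain rule for relative entropy gives $\mathbb ER(u)\le K_\gamma(f)$.

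The vector $\xi+u$ almost surely computes $f$ with margin $\gamma$. By Lemma B.1, $u$ alone computes $f$ with margin $\gamma-\varepsilon$ with probability at least $1-2^{-n}$. Hence $\mathbb ER(u)\ge(1-2^{-n})R_{\gamma-\varepsilon}(f)$. ∎

The next lemma is the standard Occam bound for posterior sampling.

**Lemma B.2.** *For any prior, any input distribution and $1\le\beta\le\infty$, the expected test error given $m$ independent examples is at most $2(K(f)+1)/m$.*

*Proof.* The normalising constant of the posterior is at least $P(f)$. A parameter with test error at least $\eta$ has expected weight at most $(1-\eta(1-e^{-\beta}))^m\le e^{-\eta m/2}$. So the error is at least $\eta$ with probability at most $\min\{1,e^{K(f)-\eta m/2}\}$. Integrate over $\eta$. ∎

**Proof of Theorem 2.** The total variance is $v\le5\cdot10^{-5}/n$, so Theorem 1 applies with $\varepsilon=1/8$.

(a) If a circuit leaves a bond unused, all rotations beyond that bond can be deleted. A minimal circuit therefore uses only bonds $j\le s$. Its angles can be taken in $[-\pi/2,\pi/2]$.

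Spread each rotation evenly over $\lfloor L/s\rfloor\ge L/(2s)$ consecutive layers, and set all other angles to zero. The squared angles sum to $O(s^2/L)$. Each variance involved is at least $10^{-6}/(nLs^2)$. Hence $R_{3/4}(f)\le Cns^4$, which also holds trivially when $s=0$. Apply Theorem 1.

(b) Assume the cost is finite, and let $J=\lceil2K_{1/2}(f)+1\rceil$. By Theorem 1, some $\theta$ with $R(\theta)\le J$ computes $f$ with margin $3/8$. For any set $A$ of angles, Cauchy–Schwarz gives
$$\sum_{a\in A}|\theta_a|\le\Big(2J\sum_{a\in A}\sigma_a^2\Big)^{1/2}.$$
The bonds $j>J$ have total variance at most $10^{-5}/J$. Deleting their rotations changes $U$ by less than $1/64$.

The remaining angles have total length $\ell\le\sqrt{2Jv}$. Cut the circuit into $J$ consecutive pieces of length $\ell/J$, splitting rotations where needed. Within each piece, reorder the rotations to merge those with equal generators. Exchanging two rotations costs at most $2|\theta_a\theta_b|$ in norm, so the total change is at most $J(\ell/J)^2\le2v<1/64$.

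The resulting circuit has at most $15J^2$ rotations and margin at least $3/8-1/16>1/4$.

(c) Combine (a) with Lemma B.2. ∎

## Appendix C: Proof that accumulated variance makes every function unlikely

Put $N=2^q$ and $\rho_k(U)=(U\otimes\bar U)^{\otimes k}$. In this representation, let $\Pi$ project onto the vectors fixed by all unitaries. Let $\Pi_{\rm odd}$ and $\Pi_{\rm even}$ project onto those fixed by all gates on odd and even bonds respectively. Theorem 1.3(3) of [10] gives, for every $q$ and $k$,
$$
\|\Pi_{\rm even}\Pi_{\rm odd}-\Pi\|\le1-2^{-53}. \tag{2}
$$

**Lemma C.1.** *There is an absolute constant $c_0>0$ such that $\|\mathbb E\rho_k(U(\theta))-\Pi\|\le e^{-c_0t}$ for every $k$.*

*Proof.* Say that an operator $A$ *contracts towards* a projector $\Pi'$ *at rate $a$* if it commutes with $\Pi'$, is the identity on its range, and has squared norm at most $1-a$ on the complement.

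Suppose $A_i$ contracts towards $\Pi_i$ at rate $a$, for $i=1,\dots,h$. For a unit vector $\chi$, put $\chi_i=A_i\cdots A_1\chi$ and $d_i=\|(I-\Pi_i)\chi_{i-1}\|$. Then $\|\chi_{i-1}\|^2-\|\chi_i\|^2\ge ad_i^2$ and $\|\chi_i-\chi_{i-1}\|\le2d_i$. Hence
$$
\max_i\|(I-\Pi_i)\chi\|^2\le\Big(2\sum_id_i\Big)^2\le\frac{4h}{a}\big(1-\|\chi_h\|^2\big). \tag{3}
$$

In $\rho_k$, the generator of one rotation has integer eigenvalues. The average of that rotation therefore contracts towards its fixed vectors at rate $1-e^{-\sigma^2}\ge\sigma^2/2$.

Apply (3) to one brick, with $\chi$ orthogonal to the vectors fixed by all gates on its bond. Each such gate $V$ is a product of 15 rotations, so
$$\|\rho_k(V)\chi-\chi\|\le30\max_i\|(I-\Pi_i)\chi\|.$$
The Haar average of $\rho_k(V)\chi$ is zero, so this maximum is at least $1/30$. Thus the averaged brick contracts at rate $c\sigma^2$. Bricks on disjoint bonds commute, so the two halves of a sweep contract towards $\Pi_{\rm odd}$ and $\Pi_{\rm even}$ at that rate.

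Now apply (3) to these two halves, with $\Pi\chi=0$. By (2),
$$\|(I-\Pi_{\rm odd})\chi\|+\|(I-\Pi_{\rm even})\chi\|\ge\|\chi-\Pi_{\rm even}\Pi_{\rm odd}\chi\|\ge2^{-53}.$$
Each averaged layer therefore has norm at most $1-c\sigma^2$ on the complement of $\Pi$. Multiply over the $L$ layers. ∎

Say that a function has *weight at most $A$* if it can be written as $F(U)=\sum_i\langle\alpha_i|\rho_{k_i}(U)|\beta_i\rangle$ with $\sum_i\|\alpha_i\|\|\beta_i\|\le A$. Weight is subadditive and submultiplicative. Writing $\mathbb E_H$ for the Haar average, Lemma C.1 gives
$$
|\mathbb EF-\mathbb E_HF|\le Ae^{-c_0t}. \tag{4}
$$

Let $w=\sqrt N\,U^\dagger ZU$. This is the rescaled weight vector of the TPP, and we use the Hilbert–Schmidt inner product. If $\|e\|\le1$, then $\langle w,e\rangle$ has weight at most $N$.

Haar measure on $U(N)$ satisfies a log-Sobolev inequality with constant $6/N$ [25], and $w$ is a $2\sqrt N$-Lipschitz function of $U$. So $w$ satisfies one with an absolute constant. By [26], for smooth $F$ and $p\ge2$, the Haar $L^p$ norms obey
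$$
\|F(w)-\mathbb E_HF\|_p\le C\sqrt p\,\big\||\nabla F(w)|\big\|_p. \tag{5}
$$
This remains true if an independent standard Gaussian vector is appended to $w$.

**Lemma C.2.** *Fix $\eta>0$, and let $c,C$ depend on $\eta$. Use basis encoding, with $n\ge C$ and $t\ge Cq$, and put $z_x=\sqrt N\,y_x$. For every $f$, with probability at least $1-e^{-c\tau}$, the empirical distribution function of the $2^n$ numbers $f(x)z_x$ is uniformly within $\eta$ of the standard normal one.*

*Proof.* The normal law is determined by its moments and has a continuous distribution function. So there is $D=D(\eta)$ such that it suffices to match its first $D$ moments to within $1/D$.

For $j\le D$, put $F_j=2^{-n}\sum_x(f(x)z_x)^j$ and $\mu_j=\mathbb E_HF_j$. Under Haar measure, $z_x$ has the law of $\sqrt N(2B-1)$ with $B\sim{\rm Beta}(N/2,N/2)$. This law is symmetric, and its moments tend to the normal ones. So $\mu_j$ is within $1/(2D)$ of the normal moment for large $n$.

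The $z_x$ are the coordinates of $w$ along the orthonormal vectors $|\psi_x\rangle\langle\psi_x|$. Therefore
$$
|\nabla F_j|=j\,2^{-n/2}\Big(2^{-n}\sum_xz_x^{2j-2}\Big)^{1/2}.
$$
By (5), $\|z_x\|_r\le C\sqrt r$. A second use of (5) gives, under Haar measure,
$$\|F_j-\mu_j\|_p\le(Cp)^{D/2}2^{-n/2}\le2^{-n/3}$$
whenever $2\le p\le2^{n/(4D)}$ and $n$ is large.

Let $p$ be the largest even integer not exceeding $\min\{c_0t/(3Dq),\,2^{n/(4D)}\}$. The function $(F_j-\mu_j)^p$ has weight at most $(2N^D)^p$. By (4), its mean under the circuit is at most $2\cdot2^{-np/3}$. Markov's inequality now gives $|F_j-\mu_j|\le2^{-n/6}\le1/(2D)$ for all $j\le D$, except with probability $2D\,2^{-np/6}\le e^{-c\tau}$. ∎

**Proof of Theorem 3(a).** If $\theta$ computes $f$, every $f(x)z_x$ is positive. Apply Lemma C.2 with $\eta=1/4$. ∎

**Proof of Theorem 4.** By Lemma C.2, the parameters whose error differs from $1/2$ by more than $\eta$ have prior mass at most $e^{-c_1\tau}$, for some $c_1=c_1(\eta)$. It suffices to show that the posterior's normalising constant $\Lambda$ is at least $e^{-c_1\tau/2}$. In case (i) this follows from $\Lambda\ge e^{-\beta m}$.

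In case (ii), assume $m\ge1$ and reserve the first $L_0=O(mq^3)$ layers. For small $c$ we have $L_0\le L/2$ and $m\le2^n/20$. Apply Lemma C.2 to the remaining layers, with $f\equiv1$ and $\eta=1/10$. With probability at least $1/2$, these layers give an output of at least $N^{-1/2}$ on $2^n/20$ or more basis inputs, and of at most $-N^{-1/2}$ on as many others.

Fix such later layers. A product of at most $m$ transpositions sends the training inputs to distinct basis inputs with the correct signs. It can be implemented in the first $L_0$ layers, with one rotation per layer. All training labels remain correct if each of these $gL_0$ angles is within $N^{-1/2}/(4gL_0)$ of its prescribed value. Hence
$$
\Lambda\ge\tfrac12\big(4\pi gL_0\sqrt N\big)^{-gL_0}\ge e^{-Cmq^5}.
$$
This is enough when $m\le c\tau/q^5$ with $c$ small. ∎

## Appendix D: Proof of the remaining bounds on the cost

Let $\mathcal L_r$ be the complex span of the products of at most $r$ generators of the ansatz. It is spanned by at most $(g+1)^r$ Pauli strings.

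**Lemma D.1 (Blocks of small variance).** *Let $G$ be a product of rotations from the ansatz, with independent centred Gaussian angles of total variance at most $v$. Let $p\ge2$, and suppose $\lambda=2gp\sqrt v\le1/2$. Then the $L^p$ norm of $\|G-I\|$ is at most $3\lambda$. The $L^p$ norm of the operator-norm distance from $G$ to $\mathcal L_r$ is at most $2\lambda^{r+1}$.*

*Proof.* Expand $\prod_a(\cos\xi_a-i\sin\xi_aP_a)=\sum_jT_j$, where $T_j\in\mathcal L_j$ collects the terms with $j$ sines. Consider the coefficient in $T_j$ of one word of length $j\ge1$ in the generators.

Given the $|\xi_a|$, this coefficient is a polynomial of degree $j$ in independent signs, with squared $L^2$ norm at most $\|\xi\|^{2j}/j!$. By hypercontractivity [27], its $L^p$ norm is at most $p^{j/2}$ times its $L^2$ norm. Minkowski's inequality gives $\big\|\|\xi\|^j\big\|_p\le(pjv)^{j/2}$. Since $j^j\le e^jj!$, the coefficient has $L^p$ norm at most $(2p\sqrt v)^j$.

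There are at most $g^j$ words, so $\|T_j\|$ has $L^p$ norm at most $\lambda^j$. Finally, $\|T_0-I\|\le\|\xi\|^2/2$ has $L^p$ norm at most $pv\le\lambda$. Sum the geometric series. ∎

**Lemma D.2 (Return to the identity).** *Let $t\ge1$ and $\alpha>0$. With Gaussian angles, any $L'\le L$ consecutive layers are within $1/16$ of the identity with probability at least $\exp(-q^{C_\alpha}t^{1+\alpha})$.*

*Proof.* Choose an integer $r\ge2$ with $2/(r-1)<\alpha$, and put
$$B=\big\lceil(1024g^3t)^{(r+1)/(r-1)}\big\rceil.$$
If $L'<B$, require every angle to be within $1/(16gB)$ of zero. Since $\sigma\le1$, this costs $O(gB\ln(gB))$, which is small enough.

Otherwise divide the layers into $B$ blocks of at most $2L'/B$ layers. The generators in a block form a palindrome. So the block has the law of $G'^\dagger G$, where $G,G'$ are independent copies of its first half. That half has total variance at most $gt/B$.

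Apply Lemma D.1 with $p=2$ and $\lambda=4g\sqrt{gt/B}$. With probability at least $3/4$, $G$ is within $\delta=4\lambda^{r+1}$ of a point of $\mathcal L_r$, which then has norm at most 2. These points are covered by $\mathcal M\le(5/\delta)^{2(g+1)^r}$ balls of radius $\delta$.

By Cauchy–Schwarz, the approximations to $G$ and $G'$ lie in a common ball with probability at least $1/(2\mathcal M)$. The block is then within $4\delta$ of the identity. Our choice of $B$ gives $4\delta B\le1/16$. The blocks are independent, so the total cost is at most $B\ln(2\mathcal M)\le q^{C_\alpha}t^{1+\alpha}$. ∎

**Proof of Theorem 3(c).** *Uniform angles.* Place the $s$ rotations in the first $s$ layers, with all other angles in those layers zero. Set the angles on bond 1 to zero in every later layer. The remaining rotations commute with $Z$ and can be left free. This prescribes $h\le gs+30L$ angles. An error of at most $1/(8h)$ in each leaves margin $1/2$, so $K_{1/2}(f)\le h\ln(8\pi h)$.

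*Gaussian angles.* We first compute $f$ with margin $5/8$ in an initial segment, which is empty if $s=0$. Put $v_0=1/(2304n)$ and $L_0=\lfloor v_0/(g\sigma^2)\rfloor$. Since $t\ge1$, we have $L_0\le L$.

- If $L_0\ge s$, spread the rotations over $L_0$ layers as in Theorem 2(a). Theorem 1 with $\varepsilon=1/8$ bounds the cost by $O(s^2/(L_0\sigma^2))+1=O(nqs^2)$.
- If $L_0<s$, then $\sigma^2>v_0/(gs)$. Use the first $s$ layers, and require each angle to be within $\delta=1/(16gs)$ of its prescribed value $\theta^*$. Each requirement has probability at least $c\delta\,e^{-\theta^{*2}/(2\sigma^2)}$. Only $s$ prescribed values are non-zero, so the cost is $O(qs\ln(qs)+s/\sigma^2)=O(nqs^2+q^2)$.

By Lemma D.2, an additional cost of $q^{C_\alpha}t^{1+\alpha}$ keeps the later layers within $1/16$ of the identity. This leaves margin $1/2$. ∎

**Proof of Theorem 3(b).** Assume $k=K_{1/2}(f)$ is finite. For uniform angles the circuit itself has only $gt$ rotations, so take Gaussian angles. Put
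$$B=\lceil(qt(1+k))^{C}\rceil,\qquad p=k+2+\ln B,\qquad\lambda=2gp\sqrt{2gt/B}.$$
Taking $C$ large makes $B\lambda^3$ smaller than any prescribed constant. If $L<B$, the circuit has fewer than $gB$ rotations and we are done. Otherwise divide it into $B$ blocks, each of total variance at most $2gt/B$.

By Lemma D.1 and Markov's inequality, every block is within $O(\lambda)$ of $I$ and within $O(\lambda^3)$ of $\mathcal L_2$, except with probability $2Be^{-p}<e^{-k}$. Some $\theta$ with this property therefore computes $f$ with margin $1/2$.

Write one of its blocks as $G=e^{-iH}$ with $\|H\|=O(\lambda)$. Then
$$H=\frac{G^\dagger-G}{2i}+O(\lambda^3).$$
Since $\mathcal L_2$ is closed under adjoints, $H$ is within $O(\lambda^3)$ of a Hermitian $H'\in\mathcal L_2$. This $H'$ is a real combination of at most $(g+1)^2$ Pauli strings, with coefficients of size at most 1.

The first-order Trotter formula implements $e^{-iH'}$ to accuracy $1/(16B)$ with ${\rm poly}(q,B)$ nearest-neighbour rotations. Replacing every block in this way changes $U$ by at most $O(B\lambda^3)+1/16\le1/8$. This leaves margin $1/4$. ∎

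## Appendix E: Proof of the bound for arbitrary encodings

The sign of an output can depend on arbitrarily small differences between encoded states, while (4) controls only polynomials of moderate weight. We rescale the features so that computing a parity forces a large deviation of such a polynomial.

**Lemma E.1 (Rescaling).** *Let $\phi_x$ be $2^n$ linearly independent vectors, and let $0<d<2^n$. There are positive multiples $a_x$ of $\phi_x$ such that*
$$\Gamma=(I+d\,\mathbb E_xa_xa_x^T)^{-1}$$
*satisfies $\langle a_x,\Gamma a_x\rangle=1$ for every $x$. Here $\mathbb E_x$ is the uniform average.*

*Proof.* Consider
$$\Psi(b)=\ln\det\big(I+d\,\mathbb E_xe^{b_x}\phi_x\phi_x^T\big)-d\,\mathbb E_xb_x.$$
By the Cauchy–Binet formula and linear independence, the first term is at least $\sum_x\max(b_x,0)$ minus a constant. Since $0<d2^{-n}<1$, $\Psi$ tends to infinity with $\|b\|$, and so has a minimum. The stationarity equations there are the claimed identities, with $a_x=e^{b_x/2}\phi_x$. ∎

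**Proof of Theorem 5.** Let $\phi_x^0$ be the traceless part of $|\psi_x\rangle\langle\psi_x|$, so that $\sqrt N\,y_x=\langle w,\phi_x^0\rangle$. To make the features independent, put $\phi_x=(\phi_x^0,\kappa e_x)$ and $\tilde w=(w,\zeta)$. Here the $e_x$ are the standard basis of $\mathbb R^{2^n}$, and $\zeta$ is an independent standard Gaussian vector. By Fatou's lemma, for small enough $\kappa>0$, every $f$ satisfies
$$
\Pr\big[f(x)\langle\tilde w,\phi_x\rangle>0\text{ for all }x\big]\ge P(f)/2. \tag{6}
$$

Apply Lemma E.1 with $d=2^{n/10}$. Then
$$0\preceq\Gamma\preceq I,\qquad I-\Gamma=d\,\mathbb E_xa_xa_x^T\Gamma,\qquad{\rm tr}(I-\Gamma)=d.$$
For a parity $f$, put $h_f=\mathbb E_xf(x)a_x$. Parseval's identity gives $\sum_f\|\Gamma^{1/2}h_f\|^2=1$. So all but at most $2^{n/2}$ parities have $\|\Gamma^{1/2}h_f\|\le2^{-n/4}$. Fix one of these, and write $h=h_f$.

Suppose the event in (6) occurs, and let $A=\mathbb E_x|\langle\tilde w,a_x\rangle|$. Then
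$$
A=\langle\tilde w,h\rangle
=\langle\tilde w,\Gamma h\rangle+d\,\mathbb E_x\langle\tilde w,a_x\rangle\langle a_x,\Gamma h\rangle
\le\langle\tilde w,\Gamma h\rangle+d2^{-n/4}A .
$$
For large $n$ this gives $A\le2\langle\tilde w,\Gamma h\rangle$. Put $Y=\langle\tilde w,(I-\Gamma)\tilde w\rangle/d$. Then
$$
Y=\mathbb E_x\langle\tilde w,a_x\rangle\langle\tilde w,\Gamma a_x\rangle
\le2\langle\tilde w,\Gamma h\rangle\max_x|\langle\tilde w,\Gamma a_x\rangle|. \tag{7}
$$
Under Haar measure, $w$ has covariance $N^2/(N^2-1)$ times the identity on traceless matrices. So $1\le\mathbb E_HY\le2$. By (7), at least one of the following $2^n+2$ quantities has absolute value at least 1:
$$
2(Y-\mathbb E_HY),\qquad 4\cdot2^{n/8}\langle\tilde w,\Gamma h\rangle,\qquad 2^{-n/8}\langle\tilde w,\Gamma a_x\rangle. \tag{8}
$$

We bound their moments, first under Haar measure. We have $\|\Gamma h\|\le2^{-n/4}$ and $\|\Gamma a_x\|\le1$. By (5), the linear quantities in (8) have $L^p$ norm at most $C\sqrt p\,2^{-n/8}$.

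The variable $Y$ is a convex combination of squares of unit linear forms, so $\|Y\|_{p/2}\le Cp$. Also $|\nabla Y|^2\le4Y/d$. Hence (5) gives $\|Y-\mathbb E_HY\|_p\le Cp/\sqrt d$. For $2\le p\le2^{n/100}$ and large $n$, every quantity in (8) therefore has Haar $L^p$ norm at most $2^{-n/30}$.

For fixed $\zeta$, a unit linear form in $\tilde w$ has weight at most $N+|\zeta'|$, where $\zeta'$ is Gaussian with variance at most 1. So the weight of each quantity in (8) has $L^p$ norm, over $\zeta$, at most $C(N+\sqrt p)^2\le N^3$.

Let $p$ be the largest even integer not exceeding $\min\{c_0t/(4q),\,2^{n/100}\}$. Our hypotheses ensure $p\ge100$. By (4), the $p$-th moment of each quantity under the circuit is at most
$$2^{-np/30}+N^{3p}e^{-c_0t}\le2\cdot2^{-np/30}.$$
Markov's inequality, a union bound and (6) give
$$P(f)\le4(2^n+2)\,2^{-np/30}\le2^{-np/60}\le e^{-c\tau}.\qquad∎$$
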